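# Learning Mixtures of Bayesian Networks without Separation: Equivalence with Agnostic Conjunctions and Hardness from Disjoint DNF

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of Bayesian networks are a standard model for data pooled from unobserved populations. Known algorithms for them need separation or rank conditions, whereas mixtures of spherical Gaussians can be learned without separation in quasi-polynomial time. We ask whether the same is possible for mixtures of $k$ networks on a known graph of bounded in-degree, with $n$ binary responses and arbitrarily distributed covariates. We obtain three results. i) Agnostic learning of these mixtures under the log loss is *equivalent*, under quasi-polynomial reductions, to distribution-free agnostic learning of conjunctions. ii) Even on exactly realizable data, learning in total variation is at least as hard as PAC learning disjoint DNF. This holds already for two-state Markov chains driven by input bits. iii) Unconditionally, every such mixture can be learned to accuracy $\varepsilon$ in time $\exp(n^{1/3}\,\mathrm{polylog}(nk/\varepsilon))$. Lowering the exponent $1/3$ would improve the best bound we know of for disjoint DNF.

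## 1 Introduction

Data collected from several populations often share a dependency graph while differing in their conditional probabilities. When the population is not recorded, the data follow a mixture of Bayesian networks [11]. Mixtures of product distributions and of Markov chains are special cases. Many applications also have covariates, such as the items shown to a user, whose distribution the learner neither controls nor needs to model.

The parameters of a mixture need not be identifiable, but prediction only requires an accurate density. For spherical Gaussians, this weaker goal is reachable in quasi-polynomial time without separation [4, 9]. It is natural to hope for the same with Bayesian networks. The classical hardness result for discrete mixtures does not stand in the way: it reduces from decision trees [7], which are learnable in quasi-polynomial time [6].

Deciding the question meets three difficulties. First, an algorithm cannot rely on locating the components. Second, the likelihood ratio of a component is close to a low-degree polynomial only where that component is plausible, and elsewhere the polynomial can be enormous. Third, every variable of a network is observed. A network that evaluates a secret formula exposes its intermediate results, which a reduction holding only labeled examples cannot simulate.

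We show that the second difficulty amounts to learning conjunctions, and that the third can be removed by exact cancellation among components. Our results are as follows.

- We reduce agnostic learning of mixtures to agnostic learning of conjunctions (Theorem 1), and give a reduction in the opposite direction (Theorem 3). One problem has a quasi-polynomial algorithm if and only if the other does.
- We learn arbitrary mixtures in time $\exp(n^{1/3}\,\mathrm{polylog}(nk/\varepsilon))$ (Theorem 2). No condition is placed on treewidth, mixing weights or conditional probabilities.
- We show that any learner for the realizable problem learns disjoint DNF on $n-1$ variables under every distribution (Theorem 4). A version of this reduction needs no covariates.

The hardness results are reductions at inverse-polynomial accuracy, not unconditional lower bounds.

## 2 Related Work

Our results connect three lines of research.

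**1) Learning mixture models:** Mixtures of $k$ binary product distributions were learned in time $(n/\varepsilon)^{O(k^3)}$ in [7] and $k^{O(k^3)}(n/\varepsilon)^{O(k^2)}$ in [3]. The statistical query lower bound $n^{\Omega(\sqrt k)}$ of [3] needs $\varepsilon\le k^{-\Omega(\sqrt k)}$, so it too is compatible with time quasi-polynomial in $nk/\varepsilon$. The closest work to ours is [11], which identifies mixtures on a known sparse graph under a separation condition. Algorithms for mixtures of undirected models [2] and Markov chains [12, 15] assume rank, separation or mixing conditions. In contrast, we assume none of these and output a density rather than parameters. Local polynomial approximation guided by the learner's own estimates is used for Gaussians in [9].

**2) Conjunctions and DNF:** Agnostic learning of conjunctions implies PAC learning of DNF [16]. On $m$ variables, conjunctions are agnostically learnable in time $2^{\tilde O(\sqrt m)}$ [14], which was improved to $2^{\tilde O(m^{1/3})}$ in [5]. Our Algorithm 2 adapts the idea of [5], guessing examples until few constraints remain uncertain, from literals to intervals. For disjoint DNF we know of no bound better than the $2^{\tilde O(m^{1/3})}$ bound for general DNF [17]. Disjoint DNF served as a barrier for learning coverage functions in [8]. Like that work, we use the fact that a disjoint DNF is the sum of its terms. The new step is to hide how the terms are evaluated.

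**3) Boosting against tests:** Correcting a predictor until its residual is uncorrelated with a class of tests is a standard method [13, 19]. It is applied to loss minimization in [10] and to next-symbol prediction in [1]. The condition that every component has expected likelihood ratio at most one characterizes maximum likelihood over mixtures [18]. We show that conjunction tests certify a truncated form of this condition.

## 3 Model and problem formulation

**1) Setup:** An example consists of covariates $x\in\{0,1\}^m$ and responses $y\in\{0,1\}^n$. The case $m=0$ is ordinary density estimation. A known graph gives each $y_i$ at most $d$ parents in its *history* $(x,y_1,\dots,y_{i-1})$, and $c_i$ denotes their values. We treat $d\ge2$ as a constant and assume that every covariate is a parent of some response.

For a number $p\in[0,1]$, write $p(1)=p$ and $p(0)=1-p$. A *predictor* is a sequence $p_1,\dots,p_n$, where $p_i\in[0,1]$ is a function of the history of $y_i$. It defines $P(y\mid x)=\prod_i p_i(y_i)$. A *network* is a predictor in which $p_i$ depends only on $c_i$. A *$k$-mixture* is a convex combination $M=\sum_{a=1}^k w_aQ_a$ of networks.

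**2) Learning protocol:** The learner knows the graph, $k$ and $\varepsilon\in(0,1)$. It receives independent examples from an unknown law $\mu$ and outputs a predictor. All learners must succeed with probability at least $2/3$. Their outputs are deterministic functions, and time bounds also cover evaluating them. We write $\ell=\ln(3nk/\varepsilon)$.

**3) Objectives:** We consider two settings.

*3-a) Agnostic setting:* The law $\mu$ is arbitrary. With $\mathcal L(P)=\mathbb E_\mu[-\ln P(y\mid x)]$, the goal is
$$\mathcal L(P)\le \mathcal L(M)+\varepsilon\quad\text{for every $k$-mixture } M. \tag{1}$$

*3-b) Realizable setting:* The law of $x$ is arbitrary, and the law of $y$ given $x$ is a $k$-mixture $M$. The goal is $\mathbb E_x\, d_{\rm TV}(P(\cdot\mid x),M(\cdot\mid x))\le\varepsilon$. By Pinsker's inequality, an agnostic learner run at accuracy $\varepsilon^2$ achieves this.

Finally, an *agnostic conjunction learner* receives examples from an arbitrary law on $\{0,1\}^N\times\{\pm1\}$. It returns a classifier, of any form, whose error exceeds that of the best conjunction of literals by at most $\eta$.

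## 4 Algorithm design and analysis

Section 4.1 develops the tools for both directions of the reduction. Section 4.2 gives the algorithms, and Section 4.3 states their guarantees and the converses. Complete proofs are in the supplementary material.

### 4.1 Preliminaries

**1) Notation and terminology:** Let $B$ be the smallest even integer with $B\ge64n/\varepsilon$, and set
$$\delta=\frac{\varepsilon}{16},\qquad \Lambda=\ln B,\qquad \beta=\frac1{16(\Lambda+2)},$$
$$R=\frac4\beta\ln\frac{kn^3\Lambda}{\delta},\qquad D=\Big\lceil\frac{2R+\ln(1/(\beta\delta))}{\beta}\Big\rceil .$$
Thus $R=O(\ell^2)$ and $D=O(\ell^3)$.

Let $\Pi=\{1/B,\dots,(B-1)/B\}$. The *rounding* $p$ of $r\in[0,1]$ is the first point of $\Pi$ met when moving from $r$ toward $1/2$. It satisfies
$$p(b)\ge(1-2/B)\,r(b)\ge e^{-\delta/n}\,r(b),\qquad b\in\{0,1\}. \tag{2}$$

Fix a predictor $r$ with rounding $p$. The *features at step $i$* are the bits $y_j$ for $j<i$, together with the *atoms*
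$$A_{j,c,\pi}=\mathbf 1\{c_j=c,\ p_j=\pi\},\qquad j\le i,\ \pi\in\Pi .$$
There are at most $N=n2^dB$ features, and all are functions of the history of $y_i$.

A *box* is a function $\prod_{j\le i}\mathbf 1\{p_j\in J_{j,c_j}\}$, where each $J_{j,c}$ is a possibly empty interval of $\Pi$. It is a conjunction of negated atoms. A *test* is a box times a product of at most $4D$ features, so it is also a conjunction.

A *finder of cost $T$*, for a class of Boolean functions and a threshold $\gamma$, receives examples $(z,g)$ with $g\in[-1,1]$. In time $T$ it returns a function $h$ with values in $[-1,1]$. If $|\mathbb E[gC(z)]|>\gamma$ for some $C$ in the class, then $\mathbb E[gh(z)]\ge1/T$ must hold with probability at least $1/T$.

**2) A polynomial substitute for the exponential:** A likelihood ratio is a martingale when the responses are drawn from the predictor. The next lemma lets us replace the exponential in it by a polynomial and keep a nonnegative supermartingale. We write $\|\cdot\|_1$ for the sum of the absolute values of a polynomial's coefficients.

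**Lemma 1.** *There is a polynomial $G$ of degree at most $2D$ with the following properties.*

*(a) $G(s)\ge e^{\min(s,R)}$ for all real $s$, and $G(0)\le1+\delta$.*

*(b) If a bounded random variable $\Delta$ satisfies $\mathbb Ee^{\Delta}\le e^u$ and $\mathbb Ee^{-\beta\Delta}\le e^u$, then $\mathbb E\,G(s+\Delta)\le e^uG(s)$ for all $s$.*

*(c) $\|G\|_1\le(6/\beta)(2D)!\,(2+R)^{2D}$.*

**3) A certificate of near-optimality:** Put $W=\|G\|_1(6\Lambda N)^{2D}$ and $\gamma=\delta/(2nW)$, so that $\ln(1/\gamma)=O(\ell^4)$. Call $r$ *stable* if $|\mathbb E_\mu[(y_i-r_i)C]|\le\gamma$ for every $i$ and every test $C$ at step $i$.

**Lemma 2.** *For every law $\mu$, the rounding of a stable predictor satisfies (1).*

**4) The relay:** The hardness results use one graph, with $n=m+1$. For $j\le m$, the parents of $y_j$ are $x_j$ and $y_{j-1}$, where $y_0=0$. The parent of $y_{m+1}$ is $y_m$.

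A *runner* is a network on this graph, specified by a set of *fatal* pairs $(j,b)$ and a label probability. For $j\le m$, it sets $y_j=1$ exactly when $y_{j-1}=1$ or $(j,x_j)$ is fatal. It *stops* at the first $j\le m$ with $y_j=1$, and *finishes* if there is none. A stopped runner sets $y_{m+1}=0$. A finishing runner sets $y_{m+1}=1$ with its label probability.

A single runner can evaluate a conjunction, but its stopping time reveals a violated literal. Adding $m$ further runners removes this information exactly.

**Lemma 3.** *For every satisfiable conjunction $C$ on $m$ variables there are runners $Q_0,\dots,Q_m$ such that, on every input $x$, exactly one runner stops at each $j\in\{1,\dots,m\}$. The remaining runner finishes, and it is $Q_0$ if and only if $C(x)=1$.*

We call these runners the *relay* of $C$.

### 4.2 Algorithm design

**1) BoxBoost:** This algorithm corrects one conditional probability at a time until the finder detects no further correlation.

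> **Algorithm 1 (BoxBoost).** Input: a finder of cost $T$ for tests at threshold $\gamma$.
>
> 1. Set $r_i\equiv1/2$ for all $i$.
> 2. For each $i$, run the finder $\lceil T\ln(12nT^2)\rceil$ times on fresh examples, using the current features at step $i$ and $g=y_i-r_i$.
> 3. For each returned $h$, estimate $\mathbb E[gh]$ to within $1/(4T)$ on fresh examples.
> 4. If some estimate is at least $3/(4T)$, take one such pair $(i,h)$. Replace $r_i$ by $r_i+h/(2T)$, clipped to $[0,1]$, and return to Line 2.
> 5. Otherwise output the rounding of $r$.

Each accepted $h$ keeps the features that were current when it was found. Updating $r_i$ therefore changes no other $r_j$.

**2) HullFinder:** This finder guesses examples lying in the unknown box. Near the hull of those examples, only a few constraints of the box can be violated.

> **Algorithm 2 (HullFinder).** Set $\rho=\lceil n^{2/3}\rceil+1$, $K=\lceil8n2^d/\rho\rceil$, $t^*=\lceil\log_2(4/\gamma)\rceil$ and $D'=\lceil\sqrt\rho\,\ln(8/\gamma)\rceil$.
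>
> 1. Draw $t^*$ batches of $K$ examples, and choose $t\in\{0,\dots,t^*\}$ uniformly.
> 2. Let $\hat J_{j,c}$ be the smallest interval containing the values $p_j$ of all examples with $c_j=c$ in the first $t$ batches.
> 3. Let $\mathcal U_t$ be the set of histories with $p_j\notin\hat J_{j,c_j}$ for at most $\rho$ indices $j\le i$.
> 4. Output $\pm\mathbf 1_{\mathcal U_t}\chi$, with a uniform sign and a uniformly chosen product $\chi$ of at most $4D+D'$ features.

### 4.3 Complexity analysis

We state the upper bounds first and then the converses.

**Theorem 1** (Mixtures from conjunctions). *Suppose conjunctions on $N$ variables are agnostically learnable to excess error $\eta$ in time $T_{\rm conj}(N,\eta)$. Then BoxBoost learns $k$-mixtures agnostically in time*
$$\mathrm{poly}\big(T_{\rm conj}(N,\gamma/4),\,1/\gamma\big),\qquad N=O(n^2/\varepsilon),\quad \ln(1/\gamma)=O(\ell^4).$$

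*Proof sketch.* A conjunction learner provides a finder. Each update lowers the squared error of $r$, so BoxBoost reaches a stable predictor, and Lemma 2 applies. ∎

**Theorem 2** (Unconditional algorithm). *BoxBoost with HullFinder learns $k$-mixtures, in both the agnostic and the realizable setting, in time $\exp(O(n^{1/3}\ell^8))$.*

*Proof sketch.* About $n/\rho$ successful guesses, up to logarithmic factors, leave at most $\rho$ uncertain constraints per example. A Chebyshev polynomial of degree about $\sqrt\rho$ handles those constraints. The two costs balance at $\rho=n^{2/3}$. ∎

**Theorem 3** (Conjunctions from mixtures). *Suppose mixtures on the relay graph are agnostically learnable in time $T_{\rm mix}(n,k,\varepsilon)$. Then conjunctions on $m$ variables are agnostically learnable to excess error $\eta$ in time*
$$\mathrm{poly}\Big(T_{\rm mix}\big(m+1,\ m+1,\ \tfrac{\eta^2}{128(m+1)}\big),\ m,\ 1/\eta\Big).$$

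*Proof sketch.* We present each label behind a uniformly random stopping time. The relay of a correlated conjunction beats the uninformed predictor, and the learner can match it only by predicting the label. ∎

Theorems 1 and 3 give the equivalence.

**Corollary 1.** *Mixtures of Bayesian networks are agnostically learnable in time $\exp(\mathrm{polylog}(nk/\varepsilon))$ if and only if conjunctions are agnostically learnable in time $\exp(\mathrm{polylog}(m/\eta))$.*

Call a DNF *disjoint* for a distribution if no point of the support satisfies two of its terms.

**Theorem 4** (Hardness in the realizable setting). *Suppose realizable mixtures of in-degree two are learnable in time $T_{\rm mix}(n,k,\varepsilon)$. Let $k=s(m+1)$ and $\varepsilon=\eta/(4k)$.*

*(a) Disjoint DNFs with at most $s$ terms on $m$ variables are PAC learnable to error $\eta$, under every distribution, in time $\mathrm{poly}(T_{\rm mix}(m+1,k,\varepsilon),k)$.*

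*(b) Suppose the learner works only without covariates. Let $\Gamma$ be a known circuit of fan-in two with $m$ outputs and $\sigma$ nodes, counting inputs. Let $f$ be such a DNF, disjoint on the range of $\Gamma$. Then $f\circ\Gamma$ is learnable to error $\eta$ from uniform examples in time $\mathrm{poly}(T_{\rm mix}(\sigma+m+1,k,\varepsilon),k,\sigma)$.*

*Proof sketch.* We mix the relays of all terms. The stopping time is uniform on every input, and the law of the label depends only on $f(x)$. Labeled examples therefore simulate the mixture exactly. ∎

In part (a), the number of responses is just $m+1$. A mixture learner with time $\exp(n^c\,\mathrm{polylog}(nk/\varepsilon))$ would thus learn polynomial-size disjoint DNF in time $2^{\tilde O(m^c)}$. For $c<1/3$, this would beat the bound of [17].

## 5 Conclusion

Agnostic learning of mixtures of Bayesian networks with covariates is equivalent to agnostic learning of conjunctions under quasi-polynomial reductions. The realizable problem lies between disjoint DNF and agnostic conjunctions, and it admits the same exponent $1/3$ as they do. Three questions remain: whether the realizable problem is as hard as general DNF, whether constant accuracy is easier, and whether the output can be a $k$-mixture.

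## References

[1] D. Alvarez-Melis, V. Garg, A. Kalai. Are GANs overkill for NLP? NeurIPS, 2022.

[2] A. Anandkumar, D. Hsu, F. Huang, S. Kakade. Learning high-dimensional mixtures of graphical models. arXiv:1203.0697.

[3] S. Chen, A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. STOC, 2019.

[4] I. Diakonikolas, D. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. FOCS, 2020.

[5] I. Diakonikolas, D. Kane, L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. COLT, 2025.

[6] A. Ehrenfeucht, D. Haussler. Learning decision trees from random examples. Information and Computation, 1989.

[7] J. Feldman, R. O'Donnell, R. Servedio. Learning mixtures of product distributions over discrete domains. SIAM J. Comput., 2008.

[8] V. Feldman, P. Kothari. Learning coverage functions and private release of marginals. COLT, 2014.

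[9] K. Gatmiry, J. Kelner, H. Lee. Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869.

[10] P. Gopalan, L. Hu, M. Kim, O. Reingold, U. Wieder. Loss minimization through the lens of outcome indistinguishability. ITCS, 2023.

[11] S. Gordon, B. Mazaheri, Y. Rabani, L. Schulman. Causal inference despite limited global confounding via mixture models. CLeaR, 2023.

[12] R. Gupta, R. Kumar, S. Vassilvitskii. On mixtures of Markov chains. NeurIPS, 2016.

[13] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML, 2018.

[14] A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. SIAM J. Comput., 2008.

[15] C. Kausik, K. Tan, A. Tewari. Learning mixtures of Markov chains and MDPs. ICML, 2023.

[16] M. Kearns, R. Schapire, L. Sellie. Toward efficient agnostic learning. Machine Learning, 1994.

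[17] A. Klivans, R. Servedio. Learning DNF in time $2^{\tilde O(n^{1/3})}$. JCSS, 2004.

[18] B. Lindsay. The geometry of mixture likelihoods: a general theory. Annals of Statistics, 1983.

[19] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC, 2009.

# Supplementary Material

## 6 Proof of Lemma 1

The Laguerre polynomial $L_D(z)=\sum_{j=0}^D\binom Dj(-z)^j/j!$ satisfies the standard identity $\int_0^\infty e^{-z}L_D(z)^2dz=1$. Define
$$\varphi(v)=\min(e^v,e^{-\beta v}),\qquad \psi(a)=L_D(\beta(R-a))^2,\qquad \omega=\int_R^\infty e^{-a}\psi(a)\,da,$$
$$G(s)=\frac1\omega\int_{\mathbb R}\varphi(s-a)\psi(a)\,da=\frac1\omega\int_{\mathbb R}\varphi(v)\psi(s-v)\,dv .$$
The last expression shows that $G$ is a polynomial of degree at most $2D$. By Jensen's inequality, $\ln(1+\beta)\ge\beta/2$ and the choice of $D$,
$$\omega\ge e^{-R}\Big(\int_0^\infty e^{-z}L_D(-\beta z)\,dz\Big)^2=e^{-R}(1+\beta)^{2D}\ge\frac{e^R}{\beta\delta}\ge1. \tag{3}$$

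**(a)** For $a\ge s$ we have $\varphi(s-a)=e^{s-a}$. If $s\le R$, restricting the integral to $a\ge R$ gives $G(s)\ge e^s$. If $s>R$, we use that $\psi$ increases on $[R,\infty)$:
$$\omega G(s)\ge\int_0^\infty e^{-z}\psi(s+z)\,dz\ge\int_0^\infty e^{-z}\psi(R+z)\,dz=e^R\omega .$$
Since $\varphi(-a)\le e^{\beta a}$, the substitution $z=\beta(R-a)$ and (3) give
$$\omega G(0)\le\omega+\int_{-\infty}^Re^{\beta a}\psi(a)\,da=\omega+\frac{e^{\beta R}}\beta\le(1+\delta)\omega .$$

**(b)** For every $v$,
$$\mathbb E\varphi(v+\Delta)\le\min\big(e^v\,\mathbb Ee^\Delta,\ e^{-\beta v}\,\mathbb Ee^{-\beta\Delta}\big)\le e^u\varphi(v).$$
Set $v=s-a$ and integrate against $\psi(a)\ge0$.

**(c)** As a polynomial in $s$,
$$\|\psi(s-v)\|_1\le(1+\beta(R+1+|v|))^{2D}\le(2+R)^{2D}(1+\beta|v|)^{2D}.$$
Also $\varphi(v)\le e^{-\beta|v|}$, and $\int_{\mathbb R} e^{-\beta|v|}(1+\beta|v|)^{2D}dv\le(2e/\beta)(2D)!$. Together with $\omega\ge1$, this proves the claim. ∎

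## 7 Proof of Lemma 2

Let $r$ be stable, with rounding $p$ and law $P$. Fix a $k$-mixture $M$, and let $M'$ be obtained by rounding all conditional probabilities of its components. By (2), $\mathcal L(M')\le\mathcal L(M)+\delta$. In Steps 1–3 we fix one component $Q$ of $M'$, with conditionals $q_j$.

**Step 1: Increments.** Given the history of $y_j$, let $\mathbb E_j$ denote expectation over a bit $b$ drawn from $p_j$. Set
$$\lambda_j(b)=\ln\frac{q_j(b)}{p_j(b)},\qquad u_j=-\mathbb E_j\lambda_j=\mathrm{KL}(p_j\|q_j),\qquad \Delta_j(b)=\lambda_j(b)+u_j .$$
Then $|\lambda_j|\le\Lambda$, $0\le u_j\le\Lambda$, $|\Delta_j|\le2\Lambda$, $\mathbb E_j\Delta_j=0$ and $\mathbb E_je^{\Delta_j}=e^{u_j}$.

The inequality $e^z-1-z\ge z^2/(2+|z|)$ and the identity $\mathbb E_je^{\lambda_j}=1$ give
$$\mathbb E_j\Delta_j^2\le\mathbb E_j\lambda_j^2\le(\Lambda+2)u_j .$$
Since $e^z\le1+z+z^2$ for $|z|\le1$, it follows that
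$$\mathbb E_je^{\theta\Delta_j}\le1+\beta^2(\Lambda+2)u_j\le e^{\beta u_j/16}\qquad\text{for }|\theta|\le\beta .$$
Hence $(\Delta,u)=(\theta\Delta_j,\kappa u_j)$ satisfies the hypothesis of Lemma 1(b) for both choices
$$(\theta,\kappa)\in\{(1,1),\ (\beta,\beta/16)\}.$$

**Step 2: A moment bound under $\mu$.** For an interval $I\subseteq\{1,\dots,n\}$, let $S_I=\sum_{j\in I}\Delta_j(y_j)$ and $U_I=\sum_{j\in I}u_j$. We claim that, for both choices of $(\theta,\kappa)$,
$$\mathbb E_\mu\exp\big(\min(\theta S_I,R)-\kappa U_I\big)\le e^{3\delta}\le2. \tag{4}$$

Let $I=(s,t]$ and define $Z_i=e^{-\kappa U_{(s,i]}}\,G(\theta S_{(s,i]})\ge0$, so that $Z_s=G(0)$. Let $Z_i(b)$ be the value of $Z_i$ when $y_i=b$. It is a function of the history of $y_i$, and
$$Z_i=\sum_br_i(b)Z_i(b)+(y_i-r_i)\big(Z_i(1)-Z_i(0)\big).$$
By (2) and Lemma 1(b), the first term is at most $e^{\delta/n}\sum_bp_i(b)Z_i(b)\le e^{\delta/n}Z_{i-1}$.

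For the second term, we expand the two factors of $Z_i(b)$.

- Let $\xi_j$ be independent exponential variables of rate $\kappa$. Then
$$e^{-\kappa U_{(s,i]}}=\mathbb E_\xi\prod_{s<j\le i}\mathbf 1\{u_j\le\xi_j\}.$$
For fixed $c_j$, the divergence $u_j$ is convex in $p_j$, so its sublevel sets are intervals. This factor is therefore an average of boxes.
- On the event $A_{j,c,\pi}=1$, the values $\Delta_j(0)$ and $\Delta_j(1)$ are constants, and $\Delta_j(y_j)=\Delta_j(0)+(\Delta_j(1)-\Delta_j(0))y_j$. With $y_i=b$, the sum $\theta S_{(s,i]}$ is thus a polynomial in the features, of degree at most two and norm at most $6\Lambda N$. Applying $G$ gives degree at most $4D$ and norm at most $W$.

So $Z_i(b)$ is a linear combination of tests with total absolute weight at most $W$. Stability gives $|\mathbb E_\mu[(y_i-r_i)Z_i(b)]|\le W\gamma$, and hence
$$\mathbb E_\mu Z_i\le e^{\delta/n}\,\mathbb E_\mu Z_{i-1}+\delta/n .$$
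Iterating yields $\mathbb E_\mu Z_t\le e^\delta(1+2\delta)\le e^{3\delta}$. Lemma 1(a) now gives (4).

**Step 3: The truncation rarely matters.** Write $S$ and $U$ for the sums over all indices, so that $Q/P=e^{S-U}$. Call an example *exceptional* for $Q$ if $S>R$ and $S-U>-R$. On every other example,
$$Q/P\le e^{\min(S,R)-U}+e^{-R}. \tag{5}$$

On an exceptional example we have $U<2S$. Split $\{1,\dots,n\}$ greedily into maximal intervals with $U_I\le4R$. Since $u_j\le\Lambda\le R$, every interval but the last has $U_I\ge3R$. The number of intervals is therefore at most $U/(3R)+1\le2S/R$, and one of them has $S_I\ge R/2$. For this interval,
$$\min(\beta S_I,R)-\beta U_I/16\ge\beta R/4 .$$
Apply (4) with $(\theta,\kappa)=(\beta,\beta/16)$, Markov's inequality, and a union bound over at most $n^2$ intervals. The probability of being exceptional for $Q$ is at most
$$2n^2e^{-\beta R/4}=\frac{2\delta}{kn\Lambda}.$$

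**Step 4: Combining the components.** Let $\mathcal E$ be the event that the example is exceptional for some component, so $\mu(\mathcal E)\le2\delta/(n\Lambda)$. Let $F$ be the average of the right side of (5) over the components, with weights $w_a$. By (4) with $(\theta,\kappa)=(1,1)$ and $e^{-R}\le\delta$, we have $\mathbb E_\mu F\le e^{4\delta}$.

Outside $\mathcal E$ we have $M'/P\le F$. Everywhere we have $M'/P\le B^n$. Therefore
$$\ln(M'/P)\le\ln(F+\mathbf 1_{\mathcal E})+n\Lambda\mathbf 1_{\mathcal E}.$$
Jensen's inequality gives $\mathcal L(P)-\mathcal L(M')\le\ln(e^{4\delta}+2\delta)+2\delta\le8\delta$. Thus $\mathcal L(P)\le\mathcal L(M)+9\delta\le\mathcal L(M)+\varepsilon$. ∎

## 8 Proof of Lemma 3

Let $C$ require $x_j=b_j$ for all $j\in V$. Define the fatal pairs as follows.

- Runner $Q_0$ has the pairs $(j,1-b_j)$ for $j\in V$.
- For $j\in V$, runner $Q_j$ has the pair $(j,b_j)$ and the pairs $(j',1-b_{j'})$ for $j'\in V$ with $j'>j$.
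- For $j\in\{1,\dots,m\}\setminus V$, runner $Q_j$ has the pairs $(j,0)$ and $(j,1)$.

We show by induction that, just before step $j$, exactly one of $Q_0,\dots,Q_{j-1}$ is still running, and that its index lies in $V\cup\{0\}$. Call this runner the incumbent. The statement holds for $j=1$. No runner $Q_{j'}$ with $j'\ge1$ can stop before step $j'$, so only the incumbent and $Q_j$ can stop at step $j$.

If $j\notin V$ or $x_j=b_j$, then $Q_j$ stops and the incumbent continues. Otherwise the incumbent stops, and $Q_j$ continues as the new incumbent. Exactly one runner stops in either case, which completes the induction. Runner $Q_0$ is never replaced exactly when $C(x)=1$. ∎

## 9 Proof of Theorem 1

We first show that BoxBoost, given any finder of cost $T$, succeeds in time $\mathrm{poly}(N,T)$.

Suppose all estimates in Line 3 are accurate. An accepted $h$ then has $\mathbb E[gh]\ge1/(2T)$. Clipping cannot increase the squared error, so the update lowers $\sum_i\mathbb E(y_i-r_i)^2$ by at least
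$$\frac1T\,\mathbb E[gh]-\frac1{4T^2}\ge\frac1{4T^2}.$$
This sum starts at $n/4$, so there are at most $nT^2$ updates. We abort if this number is exceeded. By Hoeffding's inequality, $\mathrm{poly}(n,T)$ examples make all estimates accurate with probability at least $5/6$.

If $r$ is not stable, Line 2 returns some $h$ with $\mathbb E[gh]\ge1/T$, except with probability $1/(12nT^2)$. Such an $h$ triggers an update. There are at most $2nT^2$ passes, so with probability at least $2/3$ overall the final $r$ is stable. Lemma 2 then gives (1).

To evaluate $r$ on a history, we replay the updates in order while storing the current values $r_j$. Each update needs one feature vector and one evaluation of $h$. The total time is $\mathrm{poly}(N,T)$.

It remains to build a finder. Suppose $|\mathbb E[gC]|>\gamma$ for a conjunction $C$, and write $\tilde C=2C-1$. Since $C=(1+\tilde C)/2$, either $|\mathbb E[g\tilde C]|>\gamma$ or $|\mathbb Eg|>\gamma$. In the second case, replace $C$ by the empty conjunction.

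Choose a uniform sign $\zeta$, and give the conjunction learner random $\pm1$ labels of mean $\zeta g$, with $\eta=\gamma/4$. For the correct sign, $\tilde C$ has error below $(1-\gamma)/2$. With probability at least $1/3$ overall, the returned classifier $h$ therefore satisfies $\mathbb E[g\,\zeta h]\ge\gamma/2$. Returning $\zeta h$ gives a finder of cost $\mathrm{poly}(T_{\rm conj}(N,\gamma/4),1/\gamma)$. ∎

## 10 Proof of Theorem 2

By the first part of Section 9, it suffices to bound the cost of HullFinder. Suppose $|\mathbb E[gX\chi_0]|>\gamma$, where $X$ is a box with intervals $J_{j,c}$ and $\chi_0$ is a product of at most $4D$ features. Let $\mathcal B_t$ be the set of histories with $X=1$ that lie outside $\mathcal U_t$. These sets decrease with $t$.

**Step 1: Guessing the hull.** Call batch $t+1$ *lucky* if all its examples lie in $\mathcal B_t$ and $\mu(\mathcal B_{t+1})\le\mu(\mathcal B_t)/2$.

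Suppose $\mu(\mathcal B_t)>\gamma/4$. The batch lies in $\mathcal B_t$ with probability at least $(\gamma/4)^K$. Condition on this event, and draw one more example from $\mu(\cdot\mid\mathcal B_t)$. The $K+1$ examples are exchangeable.

The extra example can fall outside the updated $\hat J_{j,c}$ only if its value is the unique maximum or unique minimum among those with $c_j=c$. For each pair $(j,c)$, this has probability at most $2/(K+1)$. Its expected number of such indices is thus at most $2n2^d/K\le\rho/4$.

By Markov's inequality, $\mu(\mathcal B_{t+1})/\mu(\mathcal B_t)$ has conditional expectation at most $1/4$. A second application shows that this ratio is at most $1/2$ with probability at least $1/2$. The batch is therefore lucky with probability at least $\frac12(\gamma/4)^K$.

At most $t^*$ lucky batches are needed to reach $\mu(\mathcal B_t)\le\gamma/4$. Consequently, with probability at least
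$$\frac1{t^*+1}\Big(\tfrac12(\gamma/4)^K\Big)^{t^*}, \tag{6}$$
the chosen $t$ satisfies $\mu(\mathcal B_t)\le\gamma/4$ and all examples in the first $t$ batches have $X=1$. On this event, $\hat J_{j,c}\subseteq J_{j,c}$ for all $(j,c)$.

**Step 2: Approximating the box.** Let $v$ be the sum of the atoms $A_{j,c,\pi}$ with $\pi\notin J_{j,c}$. Then $X=\mathbf 1\{v=0\}$, and $v\le\rho$ on $\mathcal U_t$. With $\mathsf T_{D'}$ the Chebyshev polynomial of degree $D'$, put
$$F(z)=\mathsf T_{D'}\Big(\frac{\rho+1-2z}{\rho-1}\Big)\Big/\,\mathsf T_{D'}\Big(\frac{\rho+1}{\rho-1}\Big).$$
The denominator is at least $\frac12e^{2D'/\sqrt\rho}$. Hence $F(0)=1$ and $|F|\le\gamma/4$ on $[1,\rho]$. It follows that $|X-\mathbf 1_{\mathcal U_t}F(v)|\le\gamma/4+\mathbf 1_{\mathcal B_t}$, and so
$$\big|\mathbb E[g\,\mathbf 1_{\mathcal U_t}\,\chi_0F(v)]\big|\ge\gamma/2 .$$

We can write $F(z)=\prod_l(1-z/z_l)$ with all roots $z_l$ in $[1,\rho]$. As a polynomial in the atoms, $F(v)$ therefore has norm at most $(N+1)^{D'}$. Some product $\chi$ of at most $4D+D'$ features must then satisfy
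$$|\mathbb E[g\,\mathbf 1_{\mathcal U_t}\chi]|\ge\tfrac\gamma2(N+1)^{-D'} .$$
Line 4 picks this product and the correct sign with probability at least $\frac12(N+1)^{-4D-D'}$.

Combining this with (6), HullFinder has cost $T$ with
$$\ln T=O\big(Kt^*\ln(1/\gamma)+(D+D')\ln N\big)=O(n^{1/3}\ell^8).$$
The realizable guarantee follows by running the algorithm at accuracy $\varepsilon^2$. ∎

## 11 Proof of Theorem 3

**Step 1: A finder for conjunctions.** We use the threshold $\alpha=\eta/4$. Given $(x,g)$, draw $\tau$ uniformly from $\{1,\dots,m,\infty\}$, and independently draw $\tilde b\in\{\pm1\}$ with mean $g$. Set $y_j=\mathbf 1\{\tau\le j\}$ for $j\le m$. Set $y_{m+1}=1$ exactly when $\tau=\infty$ and $\tilde b=1$.

Let $P_0$ be the predictor with uniform $\tau$, a fair label when $\tau=\infty$, and label $0$ otherwise.

Suppose $|\mathbb E[gC]|>\alpha$, and let $\theta=\pm\alpha/2$ have the sign of $\mathbb E[gC]$. Let $M$ be the uniform mixture over the relay of $C$. Give $Q_0$ label probability $(1+\theta)/2$ and all other runners label probability $1/2$. By Lemma 3, the ratio $M/P_0$ equals $1$ when $\tau<\infty$ and $1+\theta C(x)\tilde b$ when $\tau=\infty$. Using $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$,
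$$\mathcal L(P_0)-\mathcal L(M)\ge\frac{\alpha^2}{4(m+1)} .$$

Run the mixture learner with $\varepsilon=\alpha^2/(8(m+1))$. When it succeeds, its output satisfies $\mathcal L(P_0)-\mathcal L(P)\ge\varepsilon$.

The predictor $P_0$ gives the true conditional law of $y_1,\dots,y_m$, and of $y_{m+1}$ when $\tau<\infty$. By Gibbs' inequality, $P$ gains nothing on these parts. With $h(x)=2p_{m+1}(x,0^m)-1$, we obtain
$$\varepsilon\le\frac{\mathbb E\ln(1+h(x)\tilde b)}{m+1}\le\frac{\mathbb E[gh]}{m+1}.$$
Thus $\mathbb E[gh]\ge\alpha^2/8$ with probability at least $2/3$, and we have a finder.

**Step 2: From the finder to a learner.** This step follows the argument of [10]. Given labels $b\in\{\pm1\}$, maintain a function $r:\{0,1\}^m\to[-1,1]$ and put $g=(b-r)/2$. Run the correction loop of Section 9 on the potential $\mathbb E(b-r)^2$. As candidates, use the outputs of the finder together with $\pm\mathrm{sign}(r)$.

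After polynomially many updates, with probability at least $2/3$, we have $|\mathbb E[g\,\mathrm{sign}(r)]|\le\alpha$ and $|\mathbb E[gC]|\le\alpha$ for every conjunction $C$, including the empty one. For $\tilde C=2C-1$, this gives
$$\mathbb E[b\tilde C]\le\mathbb E[r\tilde C]+6\alpha\le\mathbb E[r\,\mathrm{sign}(r)]+6\alpha\le\mathbb E[b\,\mathrm{sign}(r)]+8\alpha .$$
The error of $\mathrm{sign}(r)$ therefore exceeds that of $\tilde C$ by at most $4\alpha=\eta$. ∎

## 12 Proof of Theorem 4

**(a)** Take the relay of each satisfiable term of $f$. Give its runner $Q_0$ label probability $1$ and its other runners label probability $0$. If there are fewer than $s$ relays, add arbitrary relays with all label probabilities $0$. Let $M$ be the uniform mixture of these $k=s(m+1)$ runners.

By Lemma 3, on every input the stopping time under $M$ is uniform on $\{1,\dots,m,\infty\}$. Given that the runner finishes, the label is $1$ with probability equal to the number of satisfied terms divided by $s$. By disjointness, this is $f(x)/s$ on the support. We can therefore sample exactly from $M(\cdot\mid x)$ knowing only $f(x)$.

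Run the learner on these samples. The response $y^*=(0^m,1)$ has $M(y^*\mid x)=f(x)/k$. Define $h(x)=1$ if and only if $P(y^*\mid x)\ge1/(2k)$. Whenever $h(x)\ne f(x)$, the conditional total variation distance is at least $1/(2k)$. Hence $\Pr[h\ne f]\le2k\varepsilon\le\eta$.

**(b)** Place the nodes of $\Gamma$, in topological order, before the relay as additional responses. In every component, the input nodes $\xi$ are independent fair bits and each gate is computed from its parents. The output nodes of $\Gamma$ take the role of $x$. The resulting graph has in-degree two and no covariates. As in (a), an example $(\xi,f(\Gamma(\xi)))$ yields an exact sample from the mixture $M$.

Let $z(\xi)$ consist of the node values of $\Gamma$ on $\xi$, followed by $y^*$. If $\xi$ has $\nu$ bits, then $M(z(\xi))=2^{-\nu}f(\Gamma(\xi))/k$. Define $h(\xi)=1$ if and only if $P(z(\xi))\ge2^{-\nu}/(2k)$.

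Each misclassified $\xi$ contributes at least $2^{-\nu}/(2k)$ to $\sum_z|P(z)-M(z)|$, and this sum is at most $2\varepsilon$. The error of $h$ is therefore at most $4k\varepsilon=\eta$. ∎
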